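# A Sharp Approximation Limit for Spectral Regularization of Orthogonally Invariant Task Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spectral framework for multi-task learning, the structure shared by $T$ tasks in $d$ dimensions is a positive definite matrix of trace at most one. The regularizer is determined by a scalar function $f$ of its eigenvalues. Later methods let the structure matrix range over other orthogonally invariant compact convex sets. We determine how much generality this adds as $r=\min\{d,T\}$ tends to infinity. Every regularizer of the second kind is within a factor $(1+o(1))\ln r/\ln\ln r$ of a jointly convex spectral regularizer. This factor is optimal, including the leading constant, even if $f$ is arbitrary and convexity is abandoned. The same factor is the worst-case distortion in approximating a symmetric norm on $\mathbb R^r$ by an Orlicz norm. When $1/f$ is concave and fixed in advance, a loss of the order of its square root also appears in the prediction error of fixed-design regression with task-dependent noise levels.

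## 1 Introduction

Many multi-task learning methods estimate the task parameters together with a positive definite matrix which describes what the tasks have in common. Argyriou, Micchelli, Pontil and Ying [3] proposed a general method of this type, in which the matrix has bounded trace and enters the penalty through a spectral function $f$. They showed that the penalty is jointly convex exactly when $1/f$ is matrix concave of order $d$, and that power functions yield the Schatten $L_p$ regularizers with $p\le2$.

A different way to generalize the trace norm is to keep the penalty fixed and change the set of admissible matrices. This route leads to the cluster norm [6] and to the spectral $k$-support and box norms [10]. Indeed, it leads to every orthogonally invariant norm whose square is concave in the covariance of the tasks [4, Sec. 3.5]. A convex set carries much more information than one scalar function, so one may ask how much the framework of [3] leaves out.

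We answer this question with matching bounds. After fixing notation in Section 2, we construct in Section 3 a convex set whose regularizer no spectral function approximates within a factor smaller than $(1-o(1))\ln r/\ln\ln r$. Here $r$ is the smaller of the number of features and the number of tasks. In Section 4, which contains the main argument, we show that the factor $(1+o(1))\ln r/\ln\ln r$ suffices for every orthogonally invariant compact convex set, with $1/f$ matrix concave of all orders. Thus joint convexity has no asymptotic cost in the worst case. In Section 5 we derive consequences for Orlicz norms and for general orthogonally invariant norms. In Section 6 we show that the gap can affect prediction error.

The closest earlier results concern symmetric norms on $\mathbb R^r$. Grouping coordinates into levels, as is done in [2] to relate symmetric norms to Orlicz norms, gives a factor $O(\ln r)$. A logarithmic factor is also known for approximation by submodular norms [11]. In the other direction, Lorentz spaces are the classical examples of symmetric spaces which need not be Orlicz spaces [8], and our example is a lacunary space of this kind. We are not aware of an earlier upper bound of order $o(\ln r)$ for our problem, or of a determination of the leading constant.

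## 2 Two Models of Task Structure

We write $\mathbf S^d_+$ and $\mathbf S^d_{++}$ for the positive semidefinite and positive definite $d\times d$ matrices, and $\mathbb N_n=\{1,\dots,n\}$. The task parameters $w_t$ are the columns of $W\in\mathbb R^{d\times T}$, whose singular values are $\sigma_1,\dots,\sigma_r$, where $r=\min\{d,T\}$. We set

$$\Lambda_r=\frac{\ln r}{\ln\ln r},\qquad \varepsilon_r=\frac{\ln\ln\ln r}{\ln\ln r}.$$

Throughout, $r$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute.

For $f:(0,\infty)\to(0,\infty)$, let $F(D)$ be obtained by applying $f$ to the eigenvalues of $D$. The *spectral regularizer* of [3] is

$$\Omega_f(W)=\inf\{\operatorname{tr}(F(D)WW^\top):D\in\mathbf S^d_{++},\ \operatorname{tr}D\le1\}.\tag{2.1}$$

By [3, Thm. 3.1], the expression being minimized is jointly convex in $(W,D)$ when $1/f$ is matrix concave of order $d$, that is, when $D\mapsto F(D)^{-1}$ is concave in the Loewner order.

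A *structure set* is a nonempty compact convex set $\mathcal D\subset\mathbf S^d_+$, other than $\{0\}$, which is invariant under $D\mapsto UDU^\top$ for orthogonal $U$. By averaging, it contains $cI$ for some $c>0$. Its regularizer is

$$\Omega_{\mathcal D}(W)=\inf\{\operatorname{tr}(D^{-1}WW^\top):D\in\mathcal D\cap\mathbf S^d_{++}\}.\tag{2.2}$$

We say that $\Omega$ *approximates* $\Omega'$ *within* $\lambda$ if $\Omega\le\Omega'\le\lambda\Omega$ everywhere. Since $\Omega_{cf}=c\,\Omega_f$, this normalization is no restriction.

Both regularizers reduce to vector problems. A norm on $\mathbb R^r$ is called *symmetric* if it is invariant under permutations and sign changes of the coordinates. We use the standard facts that such norms are monotone under weak majorization and that, applied to singular values, they give orthogonally invariant matrix norms [5, Ch. IV].

**Lemma 2.1.** *For every $f$,*

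$$\Omega_f(W)=\inf\Big\{\sum_{i\in\mathbb N_r}f(\delta_i)\sigma_i^2:\delta\in(0,\infty)^d,\ \sum_{i\in\mathbb N_d}\delta_i\le1\Big\}.\tag{2.3}$$

*For every structure set $\mathcal D$, the vectors $x\in\mathbb R^r$ which satisfy $|x_i|\le\theta_i$, $i\in\mathbb N_r$, for some $\operatorname{Diag}(\theta)\in\mathcal D$ form the unit ball of a symmetric norm $\|\cdot\|$, and*

$$\Omega_{\mathcal D}(W)=\inf\Big\{\sum_{i\in\mathbb N_r}\frac{\sigma_i^2}{x_i}:x\in(0,\infty)^r,\ \|x\|\le1\Big\}.\tag{2.4}$$

**Proof.** Formula (2.3) is [3, Lemma 4.1]. As there, von Neumann's trace inequality and invariance reduce (2.2) to the infimum of $\sum_i\sigma_i^2/\theta_i$ over positive definite $\operatorname{Diag}(\theta)\in\mathcal D$. The stated set of vectors is compact, convex and symmetric, and it contains a neighborhood of zero. Finally, any $\operatorname{Diag}(\theta)\in\mathcal D$ is the limit, as $\eta\downarrow0$, of the positive definite matrices $(1-\eta)\operatorname{Diag}(\theta)+\eta cI\in\mathcal D$. This gives (2.4). □

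Our lower bound also covers an extension of (2.1) to $n$ commuting positive definite structure matrices, each of trace at most one. In this extension $f$ is a positive function on $(0,\infty)^n$, applied to the joint eigenvalues. Formula (2.3) then holds with $\delta_i\in(0,\infty)^n$ and with the constraint read componentwise.

## 3 A Lower Bound via Subspaces of Many Dimensions

In this section, we construct a structure set which is far from every spectral regularizer. It expresses the belief that the tasks share a subspace whose dimension lies on one of $N$ widely separated scales. Let

$$\rho=\lceil\ln\ln r\rceil,\qquad N=\Big\lfloor\frac{\ln(r/2)}{\ln\ln r+3\ln\rho}\Big\rfloor,\qquad s_j=(\rho^3N)^j,\qquad k_j=\frac{s_j}{\rho N}.$$

Then $N=(1-O(\varepsilon_r))\Lambda_r$. The $k_j$ are integers for $j\ge1$, and $2s_N\le r$ because $N\le\ln r$. We define

$$\mathcal D_*=\operatorname{conv}\{\rho^{-j}\Pi:\ j\in\mathbb N_N,\ \Pi\text{ an orthogonal projection of rank }s_j\}.$$

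We test regularizers on the following diagonal $d\times T$ matrices. For $j\in\mathbb N_N$, the first $s_j$ diagonal entries of $W_j$ equal $(\rho^js_j)^{-1/2}$. Next, we choose disjoint sets $I_1,\dots,I_N\subset\mathbb N_r\setminus\mathbb N_{s_N}$ with $|I_j|=k_j$, which is possible since $\sum_jk_j\le s_N$. We put

$$V_{ii}=(N\rho^jk_j)^{-1/2},\qquad Z_{ii}=\Big(\frac{\rho^j}{Nk_j}\Big)^{1/2},\qquad i\in I_j.$$

All other entries are zero. Note that $\langle V,Z\rangle=1$ in the trace inner product.

**Lemma 3.1.** *We have $\Omega_{\mathcal D_*}(W_j)\le1$ for $j\in\mathbb N_N$. Moreover, for all $D\in\mathcal D_*$ and all $W$,*

$$\operatorname{tr}(DZZ^\top)\le\frac{\rho+1}{(\rho-1)N},\qquad \langle W,Z\rangle^2\le\frac{\rho+1}{(\rho-1)N}\,\Omega_{\mathcal D_*}(W).\tag{3.1}$$

**Proof.** For the first claim, let $D$ in (2.2) tend along a segment from $cI$ to $\rho^{-j}\Pi$, where $\Pi$ projects onto the range of $W_j$.

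For the second, it suffices to consider $D=\rho^{-j}\Pi$ with $\Pi$ of rank $s_j$. The quantity $\operatorname{tr}(\Pi ZZ^\top)$ is at most the sum of the $s_j$ largest numbers $Z_{ii}^2$. The indices in $I_1,\dots,I_j$ contribute at most $(\rho+\dots+\rho^j)/N$. Every other index contributes at most $\rho^{j+1}/(Nk_{j+1})$, and $k_{j+1}=\rho^2s_j$. Therefore

$$\operatorname{tr}(DZZ^\top)\le\frac1N\Big(\frac{\rho}{\rho-1}+\frac1\rho\Big)\le\frac{\rho+1}{(\rho-1)N}.$$

The last claim follows from the Cauchy–Schwarz inequality $\langle W,Z\rangle^2\le\operatorname{tr}(D^{-1}WW^\top)\operatorname{tr}(DZZ^\top)$. □

Thus $\Omega_{\mathcal D_*}(V)$ is at least about $N$, while each $W_j$ costs at most one. A trace constraint cannot produce such a disparity, because its budget can be divided among the scales.

**Lemma 3.2.** *For every $f:(0,\infty)\to(0,\infty)$,*

$$\Omega_f(V)\le\frac{\rho}{\rho-1}\cdot\frac1N\sum_{j\in\mathbb N_N}\Omega_f(W_j).\tag{3.2}$$

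*If $f$ is convex, in any number of variables, then (3.2) holds without the factor $\rho/(\rho-1)$.*

**Proof.** For each $j$, take a feasible $\delta$ in (2.3) for $W_j$, with value

$$v_j=\frac1{\rho^js_j}\sum_{i\le s_j}f(\delta_i).$$

At least $(1-1/\rho)s_j$ of the numbers $\delta_1,\dots,\delta_{s_j}$ are smaller than $\rho/s_j$. One of them, say $\zeta_j$, therefore satisfies $f(\zeta_j)\le\frac{\rho}{\rho-1}\rho^jv_j$.

Assign the value $\zeta_j$ to every index in $I_j$. Since $\sum_jk_j\zeta_j<1$, this extends to a feasible vector for $V$. Hence

$$\Omega_f(V)\le\frac1N\sum_j\rho^{-j}f(\zeta_j)\le\frac{\rho}{\rho-1}\cdot\frac1N\sum_jv_j,$$

and we take infima over the $v_j$.

If $f$ is convex, let $\zeta_j$ instead be the mean of $\delta_1,\dots,\delta_{s_j}$. Its components are at most $1/s_j$, and Jensen's inequality gives $f(\zeta_j)\le\rho^jv_j$. □

**Theorem 3.3.** *Let $f:(0,\infty)\to(0,\infty)$ be arbitrary. If $\Omega_f$ approximates $\Omega_{\mathcal D_*}$ within $\lambda$, then*

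$$\lambda\ge(1-3/\rho)N=(1-O(\varepsilon_r))\Lambda_r.$$

*The same bound holds for convex $f$ with any number of commuting structure matrices, and for sums and pointwise suprema of regularizers of these two types.*

**Proof.** Inequality (3.2) is preserved by sums and suprema, so it holds for every regularizer $\Omega$ in the statement. Since $\Omega(W_j)\le\Omega_{\mathcal D_*}(W_j)\le1$, we obtain $\Omega(V)\le\rho/(\rho-1)$. By (3.1), $\Omega_{\mathcal D_*}(V)\ge N(\rho-1)/(\rho+1)$. Thus

$$\lambda\ge\frac{(\rho-1)^2}{\rho(\rho+1)}N\ge\Big(1-\frac3\rho\Big)N.\qquad\square$$

## 4 A Matching Upper Bound via Matrix Concave Functions

We now show that no structure set is asymptotically worse than $\mathcal D_*$. Throughout this section, $\|\cdot\|$ is a symmetric norm on $\mathbb R^r$ with $\|e_1\|=1$, and

$$\Delta=\Big\{\delta\in[0,\infty)^r:\sum_i\delta_i\le1\Big\},\qquad \ell=\lfloor\log_2r\rfloor.$$

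Scalar functions and inequalities apply to vectors coordinatewise. By Lemma 2.1, we need a matrix concave function $g=1/f$ such that the vectors $g(\delta)$, $\delta\in\Delta$, have small norm and dominate all vectors in the unit ball.

### 4.1 From Price Lists to Spectral Functions

A *price list* consists of heights $h_j>0$ and prices $p_j>0$, $j\in\mathbb N_\ell$. A *bundle* is a vector in $\mathbb R^r$ whose nonzero coordinates consist of $n_j$ copies of $h_j$ for each $j$, where $\sum_jn_jp_j\le1$.

The next lemma turns a price list into a function. It combines a rounding argument of Shapley–Folkman type with the replacement of $\min\{u,1\}$ by $u/(1+u)$, a device from the theory of interpolation functions [12]; see also [1].

**Lemma 4.1.** *Suppose that every bundle has norm at most $\lambda$. Then there are $c_j\ge0$ such that $g_0(x)=\sum_jc_jx/(x+p_j)$ satisfies*

$$\|g_0(\delta)\|\le\lambda+\max_jh_j\quad(\delta\in\Delta),\qquad g_0(\beta p_j)\ge\frac{\beta h_j}{1+\beta}\quad(\beta\ge0,\ j\in\mathbb N_\ell).\tag{4.1}$$

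**Proof.** Let

$$\hat g(x)=\max\Big\{\sum_j\pi_jh_j:\pi\ge0,\ \sum_j\pi_j\le1,\ \sum_j\pi_jp_j\le x\Big\}.$$

This is the least nondecreasing concave function above the points $(0,0)$ and $(p_j,h_j)$. It vanishes at zero, is eventually constant, and is piecewise linear with breakpoints among the $p_j$. Hence $\hat g(x)=\sum_jc_j\min\{x/p_j,1\}$ with $c_j\ge0$.

With these coefficients, $g_0\le\hat g$. The inequality $\frac{\beta u}{1+\beta u}\ge\frac{\beta}{1+\beta}\min\{u,1\}$ gives $g_0(\beta x)\ge\frac\beta{1+\beta}\hat g(x)$, which proves the second part of (4.1).

For $\delta\in\Delta$, we can write $\hat g(\delta)=\pi h$, where $\pi$ is a nonnegative $r\times\ell$ matrix with row sums at most one and $\sum_{i,j}\pi_{ij}p_j\le1$. These matrices form the intersection of a product of simplices with a half-space. Each vertex of this polytope lies on an edge of the product, so all its rows but at most one are zero or coordinate vectors. At a vertex, $\pi h$ is therefore a bundle plus one coordinate of size at most $\max_jh_j$. The first part of (4.1) follows because $\|\pi h\|$ is convex in $\pi$. □

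### 4.2 Levels of a Symmetric Norm

For $0\le j\le\ell$, let $a_j>0$ be such that a vector with $2^j$ coordinates equal to $a_j$, and the rest zero, has norm one. Let $\kappa_j=2^ja_j$ be the mass of that vector. Then $a_0=1$ and $a_j\le a_{j-1}\le2a_j$, so $\kappa_j$ is nondecreasing. Weak majorization gives

$$\|y\|\le\max\{\|y\|_\infty/a_j,\ \|y\|_1/\kappa_j\},\qquad y\in\mathbb R^r.\tag{4.2}$$

Let $\mathcal B=\{x\ge0:\|x\|\le1\}$. Averaging the $2^j$ largest coordinates of $x\in\mathcal B$ shows that their mean is at most $a_j$. Hence

$$\#\{i:x_i>a_j\}<2^j,\qquad\sum_{i:\,x_i>a_j}x_i\le\kappa_j.\tag{4.3}$$

The numbers $a_j$ describe only vectors whose nonzero coordinates are equal. To record how different levels can occur together, we define

$$\nu_j(x)=\min\{2^j,\ \#\{i:x_i\ge a_j\}\},\qquad j\in\mathbb N_\ell.$$

Following the idea behind Lozanovskii's factorization [9], we let $\bar\nu$ maximize $\prod_j\bar\nu_j$ over the convex hull of the finite set $\{\nu(x):x\in\mathcal B\}$. All $\bar\nu_j$ are positive, since $\nu_j(e_1)=1$, and they are nondecreasing in $j$. The first-order optimality condition reads

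$$\sum_{j\in\mathbb N_\ell}\frac{\nu_j(x)}{\bar\nu_j}\le\ell,\qquad x\in\mathcal B.\tag{4.4}$$

We set $q_j=\bar\nu_j/2^j\in(0,1]$. Levels at which $q_j$ is not too small can be filled simultaneously at moderate cost.

**Lemma 4.2.** *Let $C\ge1$ and $1/\ell\le q\le1$. Suppose that the nonzero coordinates of $y$ consist of at most $C\bar\nu_j$ copies of $a_{j-1}$ for each $j$ with $q_j\ge q$. Then $\|y\|=O(Cq^{-1}\ln\ell)$.*

**Proof.** Write $\bar\nu=\mathbb E\,\nu(X)$, where $X$ is a random element of $\mathcal B$ with nonincreasing coordinates, and let $\bar x=\mathbb EX\in\mathcal B$. Since $\nu_j(X)\le2^j$, the event $\nu_j(X)\ge\bar\nu_j/2$ has probability at least $q_j/2$. If $q_j\ge q$, it follows that

$$\bar x_i\ge qa_j/2\ge qa_{j-1}/4\qquad\text{for }i\le\lceil\bar\nu_j/2\rceil.$$

List the nonzero coordinates of $y$ first, in increasing order of $j$. Those belonging to level $j$ have positions at most

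$$C\sum_{k\le j}\min\{\bar\nu_j,2^k\}\le C\bar\nu_j(\log_2\ell+3),$$

where we used $\bar\nu_j\ge2^j/\ell$. With $c=\lceil2C(\log_2\ell+3)\rceil$, we conclude that $y_i\le(4/q)\bar x_{\lceil i/c\rceil}$ for all $i$. The vector $(\bar x_{\lceil i/c\rceil})_{i\le r}$ is a sum of $c$ vectors, each dominated by a permutation of $\bar x$. Thus $\|y\|\le4c/q$. □

### 4.3 Construction of the Regularizer

**Proposition 4.3.** *There is a function*

$$g(x)=c_0+\sum_{j\in\mathbb N_\ell}\frac{c_jx}{x+p_j},\qquad c_0>0,\ c_j\ge0,\ p_j>0,\tag{4.5}$$

*with the following two properties.*

*(a) For every $\delta\in\Delta$, $\|g(\delta)\|\le(1+O(\varepsilon_r))\Lambda_r$.*

*(b) For every $x\in\mathcal B$, there is $\delta\in\Delta$ with $x\le g(\delta)$.*

**Proof.** Let $B=(\ln\ell)^2$ and $A=\ell/B^{11}$. As $r$ is large, $A\ge2$.

We partition the levels $j\in\mathbb N_\ell$ in two ways. The *height classes* group them by the value of $\lfloor\log_A(1/a_j)\rfloor$, and the *mass classes* by the value of $\lfloor\log_A\kappa_{j-1}\rfloor$. Let $P$ and $Q$ be the respective numbers of nonempty classes. Since $\kappa_\ell/a_\ell=2^\ell$,

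$$P+Q\le2+\log_A(1/a_\ell)+\log_A\kappa_\ell\le2+\frac{\ln r}{\ln A}=(1+O(\varepsilon_r))\Lambda_r.\tag{4.6}$$

Let $j^*$ be the largest level in the height class of $j$, so that $a_j\le Aa_{j^*}$.

We call level $j$ *common* if $q_j\ge B^{-3}$ and *rare* otherwise. For common levels we set

$$h_j=Ba_{j-1},\qquad p_j=u_jh_j,\qquad u_j=\frac1{P\kappa_{j^*}}+\frac1{B\ell\kappa_j},$$

and for rare levels we set

$$h_j=a_{j-1},\qquad p_j=\frac1{B^2\ell\bar\nu_j}.$$

We claim that every bundle has norm at most $P+Q+O(\ell/B)$. Let $y^{(j)}$ be the part of the bundle formed by the $n_j$ copies of $h_j$, and let $b_j=n_jp_j$, so that $\sum_jb_j\le1$. We divide the levels into five groups and bound the norm of each group's part.

*Group 1: common levels with $b_j\ge B^{-9}$.* There are at most $B^9$ of these. Each satisfies $\|y^{(j)}\|_\infty\le2ABa_{j^*}$ and $\|y^{(j)}\|_1=b_j/u_j\le b_jP\kappa_{j^*}$. By (4.2) at level $j^*$, we get $\|y^{(j)}\|\le2AB+b_jP$. The total is at most $P+2AB^{10}=P+2\ell/B$.

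*Group 2: common levels with $b_j<B^{-9}$.* The second term of $u_j$ gives $p_j\ge1/(\ell2^j)$, so $n_j\le B^{-9}\ell2^j\le B^{-6}\ell\bar\nu_j$. We apply Lemma 4.2 with $C=\ell/B^6$ and $q=B^{-3}$, and multiply by the factor $B$ in $h_j$. The total is $O(\ell B^{-2}\ln\ell)=O(\ell/B)$.

*Group 3: rare levels with $b_j\ge B/\ell$.* There are at most $\ell/B$ of these. By (4.2) at level $j-1$,

$$\|y^{(j)}\|\le1+\frac{n_j}{2^{j-1}}=1+2b_jB^2\ell q_j\le1+\frac{2b_j\ell}{B}.$$

The total is at most $3\ell/B$.

*Group 4: rare levels with $b_j<B/\ell$ and $q_j\ge B^5/\ell$.* Here $n_j\le B^3\bar\nu_j$. Lemma 4.2 with $C=B^3$ and $q=B^5/\ell$ bounds the total by $O(\ell/B)$.

*Group 5: rare levels with $b_j<B/\ell$ and $q_j<B^5/\ell$.* Now $n_j\le B^3\bar\nu_j\le B^82^j/\ell$, so $\|y^{(j)}\|_1\le2B^8\kappa_{j-1}/\ell$. Consider the levels of this group which lie in one mass class $J$, and let $i=\min J$. Their coordinates are at most $a_{i-1}$ and sum to at most $2AB^8\kappa_{i-1}|J|/\ell$. By (4.2) at level $i-1$, together they have norm at most $1+2AB^8|J|/\ell$. Summing over the classes gives at most $Q+2AB^8\le Q+2\ell/B$.

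This proves the claim. Let $g_0$ be the function of Lemma 4.1 and define

$$g=a_\ell+(1+1/B)(1+2/B)\,g_0.$$

The vector with all coordinates equal to $a_\ell$ has norm at most two, $\max_jh_j\le B$, and $\ell/B=O(\Lambda_r/\ln\ln r)$. Hence (a) follows from the claim, (4.1) and (4.6).

To prove (b), let $x\in\mathcal B$. If $x_i\le a_\ell$, put $\delta'_i=0$. Otherwise $a_j<x_i\le a_{j-1}$ for exactly one level $j$. Put $\delta'_i=u_jx_i$ if this level is common and $\delta'_i=Bp_j$ if it is rare. We apply (4.1) with $\beta=x_i/h_j\le1/B$ in the first case and with $\beta=B$ in the second. In both cases,

$$g_0(\delta_i')\ge\frac{x_i}{1+1/B}.$$

It remains to bound $\sum_i\delta'_i$. By (4.3), the coordinates belonging to a height class with largest level $j^*$ sum to at most $\kappa_{j^*}$. So the first terms of the $u_j$ contribute at most one in total. The coordinates of level $j$ sum to at most $\kappa_j$, so the second terms contribute at most $1/B$. Finally, level $j$ contains at most $\nu_j(x)$ coordinates, so by (4.4) the rare levels contribute at most $1/B$.

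Thus $\delta=\delta'/(1+2/B)$ lies in $\Delta$. Since $g_0$ is concave and vanishes at zero, $(1+2/B)g_0(\delta_i)\ge g_0(\delta_i')$. This gives $g(\delta)\ge x$. □

**Theorem 4.4.** *For every structure set $\mathcal D$, there is a function $f$ such that $\Omega_f$ approximates $\Omega_{\mathcal D}$ within*

$$(1+O(\varepsilon_r))\frac{\ln r}{\ln\ln r}.$$

*Moreover, $f$ is rational of degree at most $\log_2r$, and $1/f$ is matrix concave of every order. In particular, the penalty in (2.1) is jointly convex.*

**Proof.** After rescaling $\mathcal D$, we may assume that the norm of Lemma 2.1 satisfies $\|e_1\|=1$. Take $f=1/g$, with $g$ from Proposition 4.3, and let $\lambda$ be the bound in (a). Each term $x/(x+p)=1-p/(x+p)$ is matrix concave of every order, because matrix inversion is convex [5, Ch. V]. Hence so is $g$.

As $f$ is continuous on $[0,\infty)$, the infimum in (2.3) may be taken over $\delta\in\Delta$. Comparing with (2.4), property (b) gives $\Omega_f\le\Omega_{\mathcal D}$. By property (a), $g(\delta)/\lambda$ is feasible in (2.4) for every $\delta\in\Delta$, so $\Omega_{\mathcal D}\le\lambda\Omega_f$. □

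## 5 Relation to Orlicz Norms and 2-Concavity

The two theorems have a counterpart for vectors. An *Orlicz norm* $\|\cdot\|_\psi$ on $\mathbb R^r$ is a norm with unit ball $\{x:\sum_i\psi(|x_i|)\le1\}$, where $\psi:[0,\infty)\to[0,\infty]$ is convex and $\psi(0)=0$.

**Corollary 5.1.** *Every symmetric norm on $\mathbb R^r$ is approximated by an Orlicz norm within $(1+O(\varepsilon_r))\Lambda_r$. For some symmetric norm, a factor $(1-O(\varepsilon_r))\Lambda_r$ is necessary.*

**Proof.** Normalize the norm and take $g$ from Proposition 4.3. The function $\psi(u)=\inf\{x\ge0:g(x)\ge u\}$ is convex. Its unit ball consists of the vectors $x$ with $|x|\le g(\delta)$ for some $\delta\in\Delta$. Properties (a) and (b) give the upper bound.

For the lower bound, let $d=T=r$ and take the norm which Lemma 2.1 attaches to $\mathcal D_*$. If $\|\cdot\|_\psi\le\|\cdot\|$, then $\psi(\rho^{-j})\le1/s_j$ for $j\in\mathbb N_N$. The vector $y$ which equals $\rho^{-j}$ on each $I_j$, and zero elsewhere, thus has $\|y\|_\psi\le1$. Since $\sum_iy_iZ_{ii}^2=1$, (3.1) gives $\|y\|\ge N(\rho-1)/(\rho+1)$. □

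We can also describe how well the framework represents an arbitrary orthogonally invariant norm. Such a norm has the form $\|\sigma(W)\|_E$ for a symmetric norm $\|\cdot\|_E$. For $\beta\in[0,\infty)^r$, let $\omega(\beta)=\|\sqrt\beta\|_E^2$. Let $M$ be the least constant such that $\sum_k\omega(\beta^k)\le M\omega(\sum_k\beta^k)$ for all finite families. This is the square of the 2-concavity constant [7, Sec. 1.d].

**Corollary 5.2.** *No $\Omega_f$ approximates $\|\sigma(W)\|_E^2$ within a factor less than $M$. Some $\Omega_f$ with $1/f$ matrix concave approximates it within $(1+O(\varepsilon_r))\Lambda_rM$.*

**Proof.** By (2.3), $\Omega_f$ is an infimum of linear functions of $\beta=(\sigma_i^2)$, and hence is superadditive in $\beta$. This proves the first claim.

For the second, consider the symmetric norm $\|x\|=\max\{\sum_i|x_i|z_i^2:\|z\|_{E^*}\le1\}$. By duality, a positive vector $x$ has $\|x\|\le1$ exactly when $\omega(\beta)\le\sum_i\beta_i/x_i$ for all $\beta$. For this norm, the right side of (2.4) is therefore the least concave majorant of $\omega$, which lies between $\omega$ and $M\omega$. We approximate it as in the proof of Theorem 4.4 and divide $f$ by $M$. □

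## 6 Prediction Error

In this section, we show that the gap between the regularizers can be seen in the learned predictors. Fix the inputs and let $\mathcal X$ be the linear map which sends $W$ to the vector of all predictions $w_t^\top x_{ti}$. We observe $y=\mathcal XW^*+\xi$, where $\Omega_{\mathcal D}(W^*)\le1$ and the noise $\xi$ has mean zero. The *error* of an estimate $\hat W$ is $\|\mathcal X(\hat W-W^*)\|_2^2$. We measure the complexity of the problem by

$$R=\mathbb E\sup\{\langle\xi,\mathcal XW\rangle:\Omega_{\mathcal D}(W)\le1\}.$$

Least squares over any set containing $W^*$ has error at most $2\langle\xi,\mathcal X(\hat W-W^*)\rangle$. Hence its expected error over $\{\Omega_{\mathcal D}\le1\}$ is at most $2R$. Over $\{\Omega_f\le1\}$, with $f$ from Theorem 4.4, it is at most $(2+o(1))\sqrt{\Lambda_r}\,R$. The next result shows that a factor of order $\sqrt{\Lambda_r}$ in this guarantee is unavoidable for jointly convex spectral penalties.

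**Theorem 6.1.** *For $\mathcal D=\mathcal D_*$, there are $N$ regression problems with $\Omega_{\mathcal D}(W^*)\le1$ and $R\le\sqrt{2/N}$, each with one example per task and independent noise of task-dependent size, which have the following property. For every $f$ with $1/f$ concave, there is one of these problems on which every minimizer of*

$$\|y-\mathcal XW\|_2^2+\gamma\,\Omega_f(W)$$

*has error greater than $1/100$, for every $\gamma\ge0$ and every realization of the noise.*

**Proof.** In problem $j$, let $W^*=W_j$. A task $t\le s_j$ has input $\rho^{j/2}e_t$ and no noise. A task $t\in I_i$ has input $\rho^{i/2}e_t$ and noise $\pm(Nk_i)^{-1/2}$, with independent uniform signs. The remaining tasks have zero input and no noise. Then $y^*=\mathcal XW_j$ and $\xi$ are orthogonal unit vectors.

Let $V'$ and $Z'$ be obtained from $V$ and $Z$ by inserting the signs of the noise. We have $\mathcal XV'=\xi$ and $\langle\xi,\mathcal XW\rangle=\langle W,Z'\rangle$. Thus (3.1) and invariance give $R\le\sqrt{2/N}$.

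Suppose that $1/f$ is concave. Then $f$ is convex, and $\sigma^2f(\delta)$ is jointly convex in the scalars $\sigma$ and $\delta$. By (2.3), $\sqrt{\Omega_f}$ is an orthogonally invariant norm. Choose $j$ to maximize $\Omega_f(W_j)$, and call the maximum $\mu$. Lemma 3.2 gives $\Omega_f(V')\le\mu$.

Let $\hat W$ be a minimizer for problem $j$, let $v=\mathcal X\hat W-y^*$, and suppose that $\eta=\|v\|_2\le1/10$. The matrix $W_j+V'$ fits the data exactly, and $\Omega_f(W_j+V')\le4\mu$. Comparing objective values, we obtain

$$(1-\eta)^2\le\|\xi-v\|_2^2\le4\gamma\mu.\tag{6.1}$$

Keeping only the first $s_j$ diagonal entries of $\hat W$, and replacing them by their mean, does not increase an orthogonally invariant norm. The resulting matrix is $\langle\mathcal X\hat W,y^*\rangle W_j$. Hence

$$\Omega_f(\hat W)\ge(1-\eta)^2\mu.\tag{6.2}$$

Finally, the derivative of the objective along $c\mapsto c\hat W$ vanishes at $c=1$, so

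$$\gamma\,\Omega_f(\hat W)=\langle\xi-v,\,y^*+v\rangle\le\langle v,\xi-y^*\rangle\le\sqrt2\,\eta.\tag{6.3}$$

Together, (6.1)–(6.3) give $(1-\eta)^4\le4\sqrt2\,\eta$, which is false for $\eta\le1/10$. □

On all $N$ problems, least squares over $\{\Omega_{\mathcal D_*}\le1\}$ has expected error $O(\Lambda_r^{-1/2})$, which tends to zero. The theorem allows $\gamma$ to depend on the data, so by Lagrange duality it also covers least squares over a ball of $\Omega_f$. It requires $f$ to be prescribed in advance and does not cover selection of $f$ from the data.

## 7 Conclusion

We have found the worst-case cost of describing an orthogonally invariant convex task structure by one spectral function and a trace constraint. The cost is a factor $(1+o(1))\ln r/\ln\ln r$ in the regularizer. Jointly convex rational functions of logarithmic degree attain it. It is not reduced asymptotically by non-convex functions, by sums of spectral regularizers, or by convex functions of several commuting structure matrices.

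The estimates are asymptotic, and we have not optimized them for small $r$. The construction in Section 4 also involves a maximization over the unit ball of the given norm. It remains open whether a function attaining the optimal factor can be computed in polynomial time from a membership oracle for $\mathcal D$.
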